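# How Many Reports Reveal an Epidemic When Edges Are Missing?

Claude

*Autonomous unpublished manuscript*

***Abstract*—An operator who suspects an epidemic usually knows only part of the contact network, and hears from only a few infected nodes. How many reports make up for $C$ missing edges? We answer this when the known graph is an $n$-node grid of dimension at least two and the competing explanation is a random sickness striking a fixed fraction $p$ of the nodes. The sickness and reporting rates are known, the edge weights are unknown but of bounded ratio, and the source and missing edges are placed arbitrarily. If $C=o(n)$, the threshold is $\sqrt{C+1}$ reports. If $C\sim cn$, it climbs an infinite staircase: between consecutive jumps in $c$ it is $n^{1-1/j}$ for an integer $j$. The jumps accumulate at the number of clusters per node in site percolation. Beyond that point, suitable bounded weights hide the epidemic even when every node is observed. On the square grid with $p\le1/4$, the first jump is at $c=p-2p^2$, and goes from $n^{1/2}$ to $n^{3/4}$.**

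## I. Introduction

An infection that travels along the edges of a network leaves a clustered footprint, and one that strikes nodes independently does not. Two gaps in the data can erase this difference. Few infected nodes may report, and some of the edges that carried the infection may be absent from the operator's map.

Milling, Caramanis, Mannor and Shakkottai [1] studied this problem on networks with unequal edge weights. They showed that a search for a ball with many reports survives the loss of $C$ edges of arbitrary length. Their guarantee (Theorem 9 in [1]) uses the weights, and requires $C<n/\log^2 n$.

This leaves open what a missing edge really costs. Each one lets the infection start a new cluster, so more reports should be needed as $C$ grows. Unknown weights may raise the cost further, since they control the shapes of the clusters. The subject of this paper is the trade-off between missing edges and reports.

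### A. Related Work

Tests of an epidemic against a random sickness were developed for unweighted graphs in [2], [3]. The local tests of [4], [5] tolerate heavy noise, and [4] allows many sources, under conditions on how many infected nodes have fully infected neighborhoods. Khim and Loh [6] analyze the number of edges inside the infected set, a statistic that underlies our first step. Mossel and Sridhar [7] find hidden high-degree nodes from infection times, which we do not observe. We know of no earlier matching bounds on the number of reports as a function of $C$.

Several of our tools come from elsewhere. Square-root laws for pair counts are familiar from uniformity testing [8]. Frank [9] and Klusowski and Wu [10] estimate numbers of components by unbiased polynomials, and [10] obtains exponents of the form $1-1/j$ for chordal graphs by matching subgraph counts. Percolation with limited independence, and its duality with polynomials, are studied in [11]. Section IV uses a matrix version of Dobrushin's induction for cluster expansions [12]; such expansions were applied to short-time dynamics in [13]. The parity constructions in Section VI are in the style of Ledrappier [14], and the use of Euler's formula there goes back to [15].

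### B. Main Contributions and Discussion

Let $\kappa_j$ be the smallest mean number of clusters per node for a random subset of the grid in which any $j$ nodes are present independently with probability $p$. Let $\kappa_\infty$ be the value under full independence. With reporting rate $q$, the number of reports has order $nq$. We prove the following for grids of dimension $d\ge2$, where one test must work for every constant bound on the ratio of weights.

| Missing edges | Detection is possible exactly when |
|---|---|
| $C=o(n)$ | $nq\gg\sqrt{C+1}$ |
| $C/n\to c\in(\kappa_{j-1},\kappa_j)$ | $nq\gg n^{1-1/j}$ |
| $C/n\to c>\kappa_\infty$ | never |

Infinitely many of these intervals are nonempty. The last two rows have analogues for other graphs, including all planar graphs of bounded degree. Our tests use neither the weights nor the infection time.

The main difficulty is in the converse. With bounded weights, even the slowest edges transmit at a constant rate, and the resulting correlations can be detected. They must be cancelled exactly. We do so by inverting the transition matrix of the epidemic and showing that the inverse produces a probability distribution over networks (Theorem 3).

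Our setting differs from [1] in two main ways. We treat fewer graphs and keep $p$ constant. We also take the worst case over the source and the missing edges, and our converses use this freedom by attaching all missing edges to the source.

## II. Model and Algorithms

### A. The Infection Process

The known graph $\bar G=(V,\bar E)$ has $n$ nodes and degrees at most a constant $D$. The true network consists of $\bar G$ and some missing edges. Each edge carries an independent exponential clock whose mean is its weight. In an *epidemic* observed at time $t$, the infected set $S$ consists of the nodes joined to the source by a path of total clock at most $t$.

In a *random sickness*, each node belongs to $S$ independently with a fixed probability $p\in(0,1)$. In both cases $x_v$ is the indicator of $v\in S$.

### B. The Reporting Process

Given $S$, the nodes report independently, node $v$ with probability $q(x_v+f)$. The constant $f\ge0$ accounts for false positives, and $q\in(0,1/(1+f)]$ may depend on $n$. Let $y_v$ indicate a report, and put $\hat x_v=y_v/q-f$. Then

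$$E[\hat x_v\mid S]=x_v,\qquad E[\hat x_v^2\mid S]=O(1/q).\tag{1}$$

### C. Unknown Edges

A *$(W,C)$-epidemic* is specified by at most $C$ missing edges, weights in $[1,W]$ on all edges, a source and a time. Missing edges may share endpoints or duplicate known edges.

A test sees the reports and knows $\bar G,p,q,f,C$. Its *error* is its probability of mislabeling a random sickness, plus its largest probability of mislabeling a $(W,C)$-epidemic.

**Definition 1:** *Detection is possible* if some sequence of tests has error tending to 0 for every fixed $W$.

Our tests need no assumption on the size of the epidemic. The random networks in our converses have $E|S|=(p+o(1))n$, matching the random sickness.

### D. Graphs

The *grid* is the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ fixed and $n=L^d$. Write $\mathrm{len}(u,v)$ for hop distance in $\bar G$, and $\mathrm{Ball}(v,r)=\{u:\mathrm{len}(u,v)\le r\}$. On the grid, this ball has size $\beta(r)=\Theta(r^d)$ for $1\le r\le L$.

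A sequence of graphs is *hyperfinite* if, for every $\delta>0$, there is a $b$ such that for large $n$ the nodes split into blocks of size at most $b$, with at most $\delta n$ edges between blocks. Grids are hyperfinite, as are planar graphs of bounded degree [16].

The *clusters* of $X\subseteq V$ are the components of the subgraph of $\bar G$ induced by $X$, and $\mathrm{cc}(X)$ is their number. A random set is *$j$-wise independent* if any $j$ or fewer nodes belong to it independently, each with probability $p$ unless stated otherwise.

**Definition 2:** For $B\subseteq V$ and $1\le j\le\infty$, let $K_j(B)$ be the minimum of $E\,\mathrm{cc}(X)$ over $j$-wise independent $X\subseteq B$.

**Lemma 1:** If a partition of $V$ has $m$ edges between blocks, then

$$\sum_BK_j(B)-m\le K_j(V)\le\sum_BK_j(B).\tag{2}$$

On the grid, $\kappa_j=\lim K_j(V)/n$ exists, $0=\kappa_1\le\kappa_2\le\cdots$, and $\kappa_j\to\kappa_\infty$.

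*Proof:* For every $X$,

$$\sum_B\mathrm{cc}(X\cap B)-m\le\mathrm{cc}(X)\le\sum_B\mathrm{cc}(X\cap B).$$

Restrictions and products of $j$-wise independent laws are $j$-wise independent, so (2) follows.

Tile the grid by copies of the cube $Q_k$ of side $k$ and $o(n)$ singletons. Then $m=dn/k+o(n)$, so all limit points of $K_j(V)/n$ lie in

$$[K_j(Q_k)/k^d-d/k,\;K_j(Q_k)/k^d].$$

As $k$ is arbitrary, the limit exists. For $j\ge k^d$ we have $K_j(Q_k)=K_\infty(Q_k)$, so $\kappa_\infty-\kappa_j\le d/k$. Monotonicity is immediate. Finally, taking $X=V$ with probability $p$ and $X=\emptyset$ otherwise gives $\kappa_1=0$. ∎

### E. Algorithms

The first algorithm estimates how much the infection density varies from ball to ball. It can succeed when almost every ball contains no report.

**Algorithm 1: Ball Variance Algorithm**

*Parameters:* radius $r$, threshold $\tau$.

1. With $\beta=\beta(r)$, and summing over ordered pairs, compute
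$$\hat\Phi=\frac1{n\beta(\beta-1)}\sum_v\ \sum_{u\ne u'\in\mathrm{Ball}(v,r)}(\hat x_u-p)(\hat x_{u'}-p).$$
2. Return Epidemic if $\hat\Phi>\tau$, and Random Sickness otherwise.

The second algorithm estimates a lower bound on the number of clusters. The quantity $K_j(B)$ is the value of a finite linear program with constraints $P(U\subseteq X)=p^{|U|}$ for $|U|\le j$. By duality there is a multilinear polynomial $h_B$ of degree at most $j$ with

$$h_B\le\mathrm{cc}\ \text{ on }\{0,1\}^B,\qquad h_B(p,\dots,p)=K_j(B).\tag{3}$$

We use the same polynomial for isomorphic blocks, so the coefficients are bounded when the block sizes are.

**Algorithm 2: Cluster Count Algorithm**

*Parameters:* degree $j$, margin $\epsilon$, a partition into blocks.

1. Compute $\hat H=\sum_Bh_B(\hat x)$.
2. Return Epidemic if $\hat H<\sum_BK_j(B)-\epsilon n/2$, and Random Sickness otherwise.

## III. Few Missing Edges

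In this section $\bar G$ is the grid. Let $T(u,v)$ be the least total clock of a path of known edges from $u$ to $v$, and put $\alpha=1/(4ed)$. We use two standard speed bounds.

**Lemma 2:** The probability that some self-avoiding path of $k$ known edges from a given node has total clock at most $\alpha k$ is at most $2^{-k}$. If $\mathrm{len}(u,v)\le k$, then $P(T(u,v)>2Wk)\le(2/e)^k$.

*Proof:* There are at most $(2d)^k$ paths. Clock densities are at most 1, so each path qualifies with probability at most $(\alpha k)^k/k!\le(e\alpha)^k$. For the second claim, a fixed shortest path gives $E\,e^{T(u,v)/(2W)}\le2^k$, and Markov's inequality applies. ∎

We first show that few missing edges cannot make the infection density flat.

**Lemma 3:** Fix $W$, and let $r\to\infty$ with $(C+1)r^d=o(n)$. Let $\rho_v$ be the infected fraction of $\mathrm{Ball}(v,r)$. There is an $\eta=\eta(d,p,W)>0$ such that $\frac1n\sum_v(\rho_v-p)^2\ge\eta$ with probability tending to 1, uniformly over $(W,C)$-epidemics.

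*Proof:* Put $R=\lceil4Wr/\alpha\rceil$. Call a node $u$ *good* if:

1. $\mathrm{Ball}(u,R)$ contains neither the source nor an endpoint of a missing edge;
2. every self-avoiding path of $R$ known edges from $u$ has total clock above $\alpha R$;
3. $T(v,v')\le4Wr$ whenever $v\in\mathrm{Ball}(u,R)$ and $\mathrm{len}(v,v')\le2r$.

The first condition fails for at most $(2C+1)\beta(R)=o(n)$ nodes. The others fail with probability at most $2^{-R}+\beta(R)\beta(2r)(2/e)^{2r}\to0$. By Markov's inequality, with probability tending to 1, all but $pn/4$ nodes are good. Assume this holds.

The average of $\rho_v$ is $|S|/n$. So if $|S|<pn/2$, Jensen's inequality gives the lower bound $p^2/4$.

Otherwise at least $pn/4$ infected nodes are good. Take such a node $u$, and follow its infection path backward for $R$ steps to a node $v$. By condition 1 these steps exist and use known edges. By condition 2, $v$ was infected before time $t-4Wr$. By condition 3, $\mathrm{Ball}(v,2r)\subseteq S$.

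Thus at least $\beta(r)$ nodes $v'\in\mathrm{Ball}(u,R+r)$ have $\rho_{v'}=1$. Counting pairs $(u,v')$, at least $(pn/4)\beta(r)/\beta(R+r)=\Omega(n)$ nodes have $\rho_{v'}=1$. Each contributes $(1-p)^2$ to the sum. ∎

**Theorem 1:** On the grid, suppose $C=o(n)$ and $nq/\sqrt{C+1}\to\infty$. Choose $r\to\infty$ with $(C+1)r^d=o(n)$ and $nq^2r^d\to\infty$, as these hypotheses permit. Put $\xi=1/(nq)+1/(nq^2r^d)$. For every fixed $W$, the Ball Variance Algorithm with threshold $\xi^{1/4}$ has error tending to 0.

*Proof:* Write $\hat\Phi=\sum_{u\ne u'}\omega_{uu'}(\hat x_u-p)(\hat x_{u'}-p)$. The coefficients are symmetric and nonnegative, with

$$\sum_{u'}\omega_{uu'}=\frac1n,\qquad\sum_{u,u'}\omega_{uu'}^2\le\max\omega_{uu'}\le\frac1{n(\beta-1)}.$$

In a random sickness the variables $\hat x_u-p$ are independent and centered. By (1), $\hat\Phi$ has mean 0 and variance $O(\xi)$.

In an epidemic, condition on $S$ and expand in the independent centered variables $\hat x_u-x_u$. The linear terms have coefficients of size at most $2/n$ and contribute variance $O(1/(nq))$. The quadratic terms contribute $O(1/(nq^2\beta))$. The conditional mean is

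$$\sum_{u\ne u'}\omega_{uu'}(x_u-p)(x_{u'}-p)\ge\frac1n\sum_v(\rho_v-p)^2-\frac1{\beta-1}.$$

By Lemma 3 this exceeds $\eta/2$ with probability tending to 1. Since $\xi\to0$, Chebyshev's inequality settles both cases. ∎

For the converses we draw the epidemic at random. The *overlap* of two laws is one minus their total variation distance. If the random network has at most $C$ missing edges with probability $1-o(1)$, then every test has error at least the overlap of the two report laws, minus $o(1)$.

**Theorem 2:** On the grid, suppose $C=o(n)$ and $nq=O(\sqrt{C+1})$. Then the error of every sequence of tests stays bounded away from 0, even for $W=1$.

*Proof:* Passing to subsequences, assume that $C$ is bounded or tends to infinity. In the first case $nq=O(1)$, and under both hypotheses there are no reports with probability bounded below. So let $C\to\infty$, and put $\lambda=C/(2n)$ and $\ell=\lambda^{-1/d}=o(L)$.

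Fix a source $o$, and join it to each other node independently with probability $\lambda$. This adds at most $C$ edges with probability tending to 1. All weights are 1. Let $\sigma_u$ be the clock of the added edge at $u$, or $\infty$ if there is none. Give $o$ an independent dummy variable $\sigma_o$ with the same law. Define

$$x_v^*=\mathbf 1\{\min_u(\sigma_u+T(u,v))\le t\},\qquad\mathcal R_v=\{u:T(u,v)\le t\}.$$

The field $x^*$ has a translation-invariant law, and agrees with $x$ outside $\mathcal R_o$.

For a large constant $k$, the set $\mathrm{Ball}(v,k\ell)$ contains a node $u$ with $\sigma_u<\infty$ with probability at least $\sqrt p$. Given the set of such nodes, $\sigma_u+T(u,v)$ has mean at most $1+k\ell$. Markov's inequality and continuity therefore give a time $t=O(\ell)$ with $P(x_v^*=1)=p$. We use this time.

Let $r_v=\max\{\mathrm{len}(v,u):u\in\mathcal R_v\}$. By Lemma 2, $P(r_v\ge i)\le2^{-i}$ for $i\ge t/\alpha$. Hence $E(1+r_v)^d=O(\ell^d)$. In particular, replacing $x$ by $x^*$ changes the reports with probability $O(q\ell^d)=O(C^{-1/2})$, so we may make this replacement.

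Generate the reports by polling each node with probability $q'=q(1+f)$, and letting a polled node report with probability $(x_v^*+f)/(1+f)$. Compare the true law of the pairs $(\mathcal R_v,x_v^*)$ at polled nodes with the law $P'$ in which these pairs are independent and have the same marginals. Under $P'$, the reports are exactly those of a random sickness.

Call an outcome *spaced* if $\mathrm{len}(u,v)>r_u+r_v+1$ for all distinct polled $u,v$. The event $\{\mathcal R_v=A,\ x_v^*=i\}$ depends only on the clocks of known edges meeting $A$ and on $(\sigma_u)_{u\in A}$. In a spaced outcome these sets of variables are disjoint. So both laws give each spaced outcome the same probability, and their overlap is at least $P'(\text{spaced})$.

Set $r_v=-\infty$ at unpolled nodes. Under $P'$ the $r_v$ are independent, and each pair condition is a decreasing event. Its failure probability $\pi_{uv}$ is at most $q'^2\le1/2$ for large $n$. With $r,r'$ independent copies of the radius at a polled node,

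$$\sum_{\{u,v\}}\pi_{uv}\le nq'^2\,E\beta(r+r'+1)=O(n^2q^2/C)=O(1).$$

Decreasing events of independent variables are positively correlated [17]. Therefore $P'(\text{spaced})\ge\prod(1-\pi_{uv})\ge\exp(-2\sum\pi_{uv})$, which is bounded below. ∎

Thus, when $C=o(n)$, knowing that all weights are equal would not lower the order of the threshold. For linearly many missing edges, our converse relies on unequal weights.

## IV. Prescribing the Infected Set

We show that an epidemic with two weights can produce exactly any law that is independent across bounded blocks and has block probabilities bounded below. It needs about one missing edge per cluster.

Fix a node $o$, and partition $V\setminus\{o\}$ into blocks of size at most $b$. A known edge *touches* the blocks containing its endpoints. Two edges are *linked* if they touch a common block. Each edge is linked to at most $\Delta=2bD$ edges, itself included. Two edge sets are *separated* if no edge of one is linked to an edge of the other.

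Put $\Lambda=2^{\Delta+1}\Delta^2$. The norm of a matrix is its largest absolute row sum.

**Lemma 4:** Let $(w_F)_{F\subseteq\bar E}$ be complex square matrices with $w_\emptyset=I$ and $w_{F\cup F'}=w_Fw_{F'}$ for separated $F,F'$. Suppose $\|w_F\|\le\theta^{|F|}$ with $\Lambda\theta\le1/2$. Then each $Z_U=\sum_{F\subseteq U}w_F$ is invertible, and $\|Z_U^{-1}\|\le2^{|U|}$. If the $w_F$ are real numbers, then $0<Z_U\le(1+\Lambda\theta)^{|U|}$.

*Proof:* We show by induction on $|U|$ that $Z_U$ is invertible and

$$\|Z_UZ_{U\setminus e}^{-1}-I\|\le\Lambda\theta\qquad(e\in U).\tag{4}$$

All the claims then follow by telescoping.

Let $N(F)$ be the set of edges linked to some edge of $F$. Group the subsets containing $e$ by their link-connected component $F$ containing $e$. This gives

$$Z_U=Z_{U\setminus e}+\sum_{\substack{e\in F\subseteq U\\F\text{ connected}}}w_FZ_{U\setminus N(F)}.$$

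The matrix $Z_{U\setminus N(F)}Z_{U\setminus e}^{-1}$ telescopes into at most $\Delta|F|$ factors $Z_{U'\setminus e'}Z_{U'}^{-1}$ with $U'\subseteq U\setminus e$. By induction each factor has norm at most 2.

At most $\Delta^{2k}$ connected sets of size $k$ contain $e$, since each is traced by a walk around a spanning tree. So the left side of (4) is at most $\sum_{k\ge1}(2^\Delta\Delta^2\theta)^k\le\Lambda\theta$. As this is below 1, $Z_U$ is invertible. ∎

**Theorem 3:** For all $b,D$ and $a,\delta\in(0,1)$ there are constants $t,W$ with the following property. Take any graph of maximum degree at most $D$, with $o$ and blocks as above. For each block $B$, let $\mu_B$ be a law giving every subset of $B$ probability at least $a$. Then there is a random choice of missing edges and of weights in $\{1,W\}$ such that:

1. for the epidemic from $o$ at time $t$, the set $S\setminus\{o\}$ has law exactly $\mu=\bigotimes_B\mu_B$;
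2. with probability at least $1-e^{-\delta^2n/b}$, there are at most $\sum_BE_{\mu_B}\mathrm{cc}+2\delta n$ missing edges.

*Proof:* A *plan* is a set $A\subseteq V\setminus\{o\}$, and it determines a network as follows. A known edge is *fast*, with weight 1, if both its ends lie in $A$ and in the same block. All other known edges are *slow*, with weight $W$. A missing edge of weight 1 joins $o$ to the first node, in a fixed order, of each cluster of each $A\cap B$. This uses $m(A)=\sum_B\mathrm{cc}(A\cap B)$ missing edges.

For $U\subseteq\bar E$, let $P_U(A,X)$ be the probability that $S\setminus\{o\}=X$ under plan $A$, when the slow edges outside $U$ are deleted. We seek a law $\nu$ on plans with $\nu P_{\bar E}=\mu$.

*Step 1: no slow edges.* The blocks then evolve independently, so $P_\emptyset=\bigotimes_BP_B$. In block $B$, only $A\cap B$ can be infected, and this set is joined to $o$ by a tree of at most $b$ edges of weight 1. Markov's inequality gives $\|P_B-I\|\le2b/t$.

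Take $t=4b/\min(a/2,\delta)$. The Neumann series gives $\|P_B^{-1}-I\|\le\min(a/2,\delta)$, and so $\|P_B^{-1}\|\le2$. Hence $\nu_B=\mu_BP_B^{-1}$ is a probability vector with entries at least $a/2$, and

$$E_{\nu_B}\mathrm{cc}\le E_{\mu_B}\mathrm{cc}+\delta|B|.\tag{5}$$

Put $\nu_0=\bigotimes_B\nu_B$, so that $\nu_0P_\emptyset=\mu$.

*Step 2: the effect of slow edges.* Let $M_U=P_UP_\emptyset^{-1}$. Groups of blocks not joined by edges of $U$ evolve independently, because $o$ is infected from the start. So $M_U$ is the tensor product of a matrix on the blocks touched by $U$ with the identity on the others. For the same reason, $M_{U\cup U'}=M_UM_{U'}$ for separated $U,U'$. We call a family with these two properties *local*. The family

$$w_F=\sum_{U\subseteq F}(-1)^{|F\setminus U|}M_U$$

is also local, and $M_U=\sum_{F\subseteq U}w_F$.

To bound $w_F$, work on the at most $2|F|$ blocks touched by $F$. Fix a plan, and use the same clocks for every $U\subseteq F$. If some $e\in F$ is fast, or has clock above $t$, then whether $e\in U$ does not affect the infected set. The terms of the alternating sum then cancel in pairs. The remaining event has probability at most $(t/W)^{|F|}$.

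There are $2^{|F|}$ terms, and on these blocks $\|P_\emptyset^{-1}\|\le4^{|F|}$. Therefore

$$\|w_F\|\le(8t/W)^{|F|}.$$

*Step 3: the inverse.* Put $z_0=W/(16\Lambda t)$, and assume $z_0>1$. For complex $|z|\le z_0$, let $M_U(z)=\sum_{F\subseteq U}z^{|F|}w_F$. By Lemma 4, $\|M_U(z)^{-1}\|\le2^{|U|}$. Hence the local family

$$g_F(z)=\sum_{U\subseteq F}(-1)^{|F\setminus U|}M_U(z)^{-1}$$

is analytic on this disk, with $\|g_F(z)\|\le3^{|F|}$.

Near $z=0$, expand each inverse in its Neumann series. The terms are $(-1)^kz^{|F_1|+\dots+|F_k|}w_{F_1}\cdots w_{F_k}$, with nonempty $F_i\subseteq U$. The alternating sum keeps only those with $\bigcup_iF_i=F$. So $g_F$ vanishes to order at least $|F|$ at 0. The maximum principle for $g_F(z)/z^{|F|}$ now gives

$$\|g_F(1)\|\le(3/z_0)^{|F|}.$$

By Möbius inversion, $M_{\bar E}^{-1}=\sum_Fg_F(1)$.

*Step 4: positivity.* Define $\nu=\nu_0M_{\bar E}^{-1}$. Then $\nu P_{\bar E}=\nu_0P_\emptyset=\mu$. Since $P_{\bar E}$ is stochastic, the entries of $\nu$ sum to 1.

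Fix a plan $A$, and put $u_F=(\nu_0g_F(1))(A)/\nu_0(A)$. Since $\nu_0$ is a product and $g$ is local, the untouched blocks cancel from this ratio. Thus $u_{F\cup F'}=u_Fu_{F'}$ for separated sets, and

$$|u_F|\le(3/z_0)^{|F|}(2/a)^{2|F|}.$$

Choose $W$ so large that $\gamma=12\Lambda/(a^2z_0)$ is at most $\min(1/2,\delta^2/(bD))$. This choice does not depend on $n$. As $\nu(A)/\nu_0(A)=\sum_Fu_F$, the scalar case of Lemma 4 gives

$$0<\nu(A)/\nu_0(A)\le(1+\gamma)^{Dn}\le e^{\delta^2n/b}.\tag{6}$$

So $\nu$ is a probability law, which proves claim 1.

Under $\nu_0$, Hoeffding's inequality shows that $m(A)$ exceeds its mean by $\delta n$ with probability at most $e^{-2\delta^2n/b}$. Together with (5) and (6), this proves claim 2. ∎

## V. Many Missing Edges

We now show that $K_j(V)$ is, up to $o(n)$, the number of missing edges that can be tolerated at reporting rates between $n^{-1/j}$ and $n^{-1/(j+1)}$. The two directions come first.

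**Theorem 4:** Let $\bar G$ be hyperfinite, and fix $\epsilon>0$ and a finite $j$. Suppose $C\le K_j(V)-\epsilon n$. Run the Cluster Count Algorithm on blocks of bounded size with at most $\epsilon n/4$ edges between them. Its error is $O(1/(nq^j))$, uniformly over all positive weights.

*Proof:* In a random sickness, $E\hat H=\sum_BK_j(B)$ by (3).

In an epidemic, $S$ is connected in the true network, so $\mathrm{cc}(S)\le C+1$. By multilinearity, (1), (3) and (2),

$$E[\hat H\mid S]\le\sum_B\mathrm{cc}(S\cap B)\le C+1+\frac{\epsilon n}4\le\sum_BK_j(B)-\frac{3\epsilon n}4+1.$$

The summands of $\hat H$ are independent in a random sickness, and conditionally independent given $S$ in an epidemic. By (1), each has second moment $O(q^{-j})$. The variance is therefore $O(nq^{-j})$, and Chebyshev's inequality applies. ∎

**Theorem 5:** Let $\bar G$ be hyperfinite, and fix $\epsilon\in(0,1)$ and $1\le j\le\infty$. Suppose $C\ge K_j(V)+\epsilon n$. There is a constant $W$ for which the following holds.

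1. If $j<\infty$ and $nq^{j+1}=O(1)$, the error of every sequence of tests stays bounded away from 0.
2. If $j=\infty$, every test has error at least $1-o(1)$, even if it is given $S$.

*Proof:* Put $\delta=\epsilon/5$. Take blocks of size at most $b$ with at most $\delta n$ edges between them, and split off a source $o$. Let $\mu_B$ be the mixture of a minimizer for $K_j(B)$, with probability $1-\delta$, and the fully independent law, with probability $\delta$. It is $j$-wise independent, and its probabilities are at least $a=\delta\min(p,1-p)^b$. By (2),

$$\sum_BE_{\mu_B}\mathrm{cc}\le K_j(V)+2\delta n+D.$$

Theorem 3 gives an epidemic with law $\bigotimes_B\mu_B$ off $o$. With probability tending to 1, it uses at most $K_j(V)+4\delta n+D\le C$ missing edges.

For claim 1, let $s=q(p+f)$ and $\psi_v=q(y_v-s)/(s(1-s))$. In a random sickness the $\psi_v$ are independent and centered. Their variance is $O(q)$, since $1-s\ge(1-p)/(1+f)$. Given $x_v$, the likelihood ratio of $y_v$ is $1+(x_v-p)\psi_v$. So the likelihood ratio of all the reports is

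$$\mathcal L=\big(1+(1-p)\psi_o\big)\prod_B\ \sum_{U\subseteq B}E_{\mu_B}\Big[\prod_{v\in U}(x_v-p)\Big]\prod_{v\in U}\psi_v.$$

The coefficients with $1\le|U|\le j$ vanish. By orthogonality, under the random sickness,

$$E\mathcal L^2\le(1+O(q))\big(1+O(q^{j+1})\big)^n=O(1).$$

The overlap is $E\min(\mathcal L,1)$. By Cauchy–Schwarz,

$$1=(E\mathcal L)^2\le E\min(\mathcal L,1)\cdot E[\mathcal L\max(\mathcal L,1)].$$

So the overlap is at least $1/(1+E\mathcal L^2)$, which is bounded below.

For claim 2, $S$ is exactly a random sickness conditioned to contain $o$. Choose $o$ uniformly; the constants $t,W$ do not depend on it. The likelihood ratio of $S$ becomes $|S|/(pn)$, which tends to 1 in $L^1$. ∎

Together with Section III, these bounds give our main result.

**Theorem 6:** Let $\bar G$ be the grid of dimension $d\ge2$, and fix $p\in(0,1)$ and $f\ge0$.

1. If $C=o(n)$, detection is possible if and only if $nq/\sqrt{C+1}\to\infty$.
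2. If $C/n\to c\in(\kappa_{j-1},\kappa_j)$ for a finite $j\ge2$, detection is possible if and only if $nq^j\to\infty$.
3. If $C/n\to c>\kappa_\infty$, detection is impossible for every $q$.

*Proof:* Part 1 follows from Theorems 1 and 2. Part 2 follows from Lemma 1, Theorem 4, and Theorem 5 with $j-1$ in place of $j$. In both parts, if the stated quantity does not tend to infinity, we apply the converse along a subsequence on which it is bounded. Part 3 is the second claim of Theorem 5. ∎

## VI. Locating the Steps

It remains to see which of the intervals $(\kappa_{j-1},\kappa_j)$ are nonempty. We first show that the staircase has no last step.

**Theorem 7:** On the grid of dimension $d\ge2$, $\kappa_j<\kappa_\infty$ for every finite $j$ and every $p\in(0,1)$. Hence infinitely many exponents occur in Theorem 6.

*Proof:* Let $\Gamma$ be the boundary of a planar square, large enough to be an induced cycle of length $k>\max(j,4)$. Choose $\Omega(n)$ translates of $\Gamma$ with disjoint closed neighborhoods. Let $\pi$ be the independent law on subsets of $\Gamma$, put $\eta=\min(p,1-p)^k$, and define

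$$\pi'(X)=\pi(X)-\eta(-1)^{k-|X|}.$$

This is a probability law. Summing out any one node cancels the perturbation, so $\pi'$ is $(k-1)$-wise independent.

Infect the nodes outside the chosen cycles independently with probability $p$. Then sample the cycles independently, using $\pi'$ for a cycle whose outside neighbors are all healthy and $\pi$ otherwise. The result is $j$-wise independent.

On a cycle,

$$\mathrm{cc}(X)=\sum_vx_v-\sum_{\text{edges }uv}x_ux_v+\prod_vx_v.$$

Replacing $\pi$ by $\pi'$ therefore lowers the mean cluster count by $\eta$. Each cycle uses $\pi'$ with probability at least $(1-p)^{2dk}$, so $K_j(V)\le K_\infty(V)-\Omega(n)$. The last claim follows because $\kappa_j\to\kappa_\infty$. ∎

In two dimensions the first steps can be computed.

**Theorem 8:** Let $d=2$. If $p\le1/4$, then

$$\kappa_2=\kappa_3=p-2p^2,\qquad\kappa_4\ge p-2p^2+p^4.$$

If $p\le1/16$, the last inequality is an equality.

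*Proof:* By the proof of Lemma 1 we may work in the square $Q_k$ and let $k\to\infty$. View $X\subseteq Q_k$ as an induced plane graph, and call a bounded face a *hole* if it is not a unit square. Euler's formula gives

$$\mathrm{cc}(X)=\#\text{nodes}-\#\text{edges}+\#\text{unit squares}+\#\text{holes}.$$

Taking expectations yields $\kappa_2\ge p-2p^2$ and $\kappa_4\ge p-2p^2+p^4$. For the equalities, we need a 3-wise independent set with no bounded face, and a 4-wise independent set with no hole.

Consider the shapes

$$\begin{aligned}\Sigma_1&=\{(0,0),(0,1),(1,1),(1,0)\},&\Sigma_3&=\Sigma_2\cup\{(2,0)\},\\\Sigma_2&=\{(0,0),(0,1),(1,1),(2,1)\},&\Sigma_4&=\Sigma_2\cup\{(3,1)\}.\end{aligned}$$

Given a bounded face, translate so that $[0,1]^2$ is the leftmost unit cell in its top row. The left and top sides of this cell are edges of the graph. If $(1,0)\in X$, the face is a unit square and $\Sigma_1\subseteq X$. Otherwise the next cell to the right lies in the same face, so its top side is an edge and $\Sigma_2\subseteq X$. In that case, repeating the argument at $(2,0)$ gives $\Sigma_3\subseteq X$ or $\Sigma_4\subseteq X$.

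So excluding all translates of $\Sigma_1$ and $\Sigma_2$ excludes bounded faces. Excluding all translates of $\Sigma_3$ and $\Sigma_4$ excludes holes.

Let $\mathcal T$ be a family of translates of one shape inside $Q_k$. Suppose every nonempty sum modulo 2 of its members has at least $j+1$ nodes. Choose a set uniformly among those that omit an odd number of nodes from each member of $\mathcal T$. These constraints are linearly independent over $\mathbb F_2$, and no nonzero combination of them involves $j$ or fewer nodes. So the set exists, is $j$-wise independent with density $1/2$, and contains no member of $\mathcal T$.

To bound such sums, encode rows as polynomials in $\zeta$ over $\mathbb F_2$. If the shape has lower row $g_0$ and upper row $g_1$, then a nonempty sum has lowest row $g_0h$ and highest row $g_1h'$, with $h,h'\ne0$. A nonzero multiple of a polynomial with at least two terms has at least two terms.

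- For $\Sigma_1$, $g_0=g_1=1+\zeta$, so the sum has at least 4 nodes.
- For $\Sigma_2$, $g_0=1$ and $g_1=1+\zeta+\zeta^2$. The sum has at least 3 nodes and even size, hence at least 4.

For each of $\Sigma_3$ and $\Sigma_4$, split the translates into two families by the parity of the horizontal shift. Within a family, all exponents in $h'$ have the same parity.

- For $\Sigma_3$, $g_0=1+\zeta^2$, and $g_1h'=(1+\zeta^2)h'+\zeta h'$ has at least 3 terms. The sum has at least 5 nodes.
- For $\Sigma_4$, $g_0=1$, and $g_1h'=(1+\zeta^2)h'+\zeta(1+\zeta^2)h'$ has at least 4 terms. The sum has at least 5 nodes.

Intersecting independent sets for $\Sigma_1$ and $\Sigma_2$ gives a 3-wise independent set of density $1/4$ with no bounded face. Intersecting the four sets for $\Sigma_3$ and $\Sigma_4$ gives a 4-wise independent set of density $1/16$ with no hole. Independent thinning lowers either density to $p$ and preserves these properties. ∎

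For example, take $p=1/4$ on the square grid. The threshold is $n^{1/2}$ reports for $0<c<1/8$, and $n^{3/4}$ reports for $1/8<c<33/256$. The exponent $2/3$ is skipped.

## VII. Conclusion

On grids with a constant sickness probability and unknown bounded weights, $C=o(n)$ arbitrarily placed missing edges cost $\sqrt{C+1}$ reports. For $C\sim cn$ the cost rises through infinitely many powers of $n$, until detection becomes impossible beyond the cluster density of the random sickness.

We have not settled the boundary cases $c=\kappa_j>0$ and $c=\kappa_\infty$. Our tests remain valid if the true network must have bounded degree, or if the source is uniform and independent of the missing edges, as in [1]. Our converses do not cover those restrictions, and the thresholds there may be lower.
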